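# Pathwise limits of higher-order beliefs and rationalizable play

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian agents share a possibly misspecified model of correlated signals, and each privately observes a long sample. Signals take finitely many values and have full support under the model. We show that higher-order beliefs concentrate pathwise on the orbits of a map that alternates Kullback–Leibler minimization with prediction of another agent's data. Under an identification condition the orbits converge geometrically, but their limits can be far from Berk's (1966) best-fitting parameter. We then consider smooth identified models with positive prior densities, and monotone supermodular games with dominance regions that have two players or a potential. In large samples, rationalizable play is bounded by recursions that start from the global-game selection at the far end of the orbits and take best replies backward. The bounds are uniform over all paths when the parameter is a scalar, and hold in higher dimensions when the orbits' limits stay away from the boundary. Absent ties in the minimization, they determine a unique action for all but finitely many shifts of the payoffs. In particular, agents can all become sure that an equilibrium is risk dominant and Pareto dominant even though its actions are not rationalizable.

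**Keywords.** Misspecified learning, higher-order beliefs, common learning, global games.

**JEL classification.** C11, C72, D83.

## 1. Introduction

Investors, depositors, and price setters learn from their own data, using imperfect models, and then take actions whose payoffs depend on what others have learned. For a single agent the outcome of such learning is well understood. Berk (1966) showed that beliefs concentrate on the parameters that minimize the Kullback–Leibler (KL) divergence from the true distribution. Fudenberg, Lanzani, and Strack (2023), extending Diaconis and Freedman (1990), obtained a bound that holds on every sample path. These results suggest predicting behavior in a game by inserting the best-fitting parameter and solving the resulting game of complete information. We show that this can give the wrong answer, and we find what replaces it.

A misspecified agent never explains all of her data. She attributes the unexplained part to sampling error, and if she thinks that signals are correlated across agents, she expects some of the same error in the others' samples. She can therefore become sure that they have estimated a different parameter, that they think she has estimated a third one, and so on. We call this sequence an *orbit*.

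Theorem 1 shows that higher-order beliefs concentrate on orbits. It assumes finitely many signals with full support, and allows any priors with a common compact support. If each agent's signals identify the parameter, orbits converge geometrically. Two consequences follow. With finitely many parameters and no ties, what the agents commonly learn is exactly the set of points on their orbits. In smooth models with two agents, the orbit's limit is, to first order in the misspecification, the estimate on which the agents expect to disagree least, which is usually not the maximum likelihood estimate.

Our main result, Theorem 2, determines behavior. It applies to smooth identified models with positive prior densities, and to monotone supermodular games with dominance regions that have either two players or a potential. In large samples, rationalizable actions are bounded by applying the global-game selection far along the orbit and then taking best replies backward to the agent's own estimate. With a scalar parameter the bounds are uniform over all data sets. With several parameters they require the orbits' limits to stay away from the boundary. When the KL minimizers along the orbits are unique, the bounds give a unique action for all but finitely many shifts of the payoffs.

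### 1.1 *The role of pathwise bounds*

When the model is misspecified, the samples that the agents actually see have exponentially small probability according to their own model. Results that hold with high prior probability therefore say nothing about them. This includes the common learning theorem of Cripps, Ely, Mailath, and Samuelson (2008) and the robustness theorems of Kajii and Morris (1997) and Ui (2001). Berk's theorem does cover the actual samples, but not the hypothetical ones that agents attribute to each other. A bound that holds for every sample is common knowledge, so it can be applied at each level of the hierarchy.

The closest work on beliefs is Cripps et al. (2008) and Frick, Iijima, and Ishii (2023), both of which assume a correctly specified model with finitely many parameters. The first paper shows that predicting another agent's signal frequencies is a contraction, an idea related to Samet (1998). The second uses the fact that this prediction reduces KL divergence to find the speed of common learning. We use these ideas, with the difference that the parameter is re-estimated at each step and keeps moving.

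### 1.2 *The role of misspecification in equilibrium selection*

Carlsson and van Damme (1993) and Frankel, Morris, and Pauzner (2003) show that small private noise selects an equilibrium of the game at the observed state; Oury (2013) studies multidimensional states. There a type is a noisy observation of the state. Here a type is a whole empirical distribution, and the part that the model fails to explain changes the state at which selection takes place. Frankel et al. also show that selection can depend on the noise distribution. In our two-player games the relevant noise is always Gaussian, whatever the signal structure and priors.

Rubinstein (1989) and Weinstein and Yildiz (2007) construct types whose behavior is governed by the tail of their belief hierarchy. Under misspecification, such tails can arise with probability one from i.i.d. sampling, and they can be computed from the data. Our setting differs from Esponda and Pouzo (2016), where misspecified players learn from feedback about play, and from Liang (2020), where players apply different learning rules to public data.

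## 2. Setup

There are $n\ge2$ agents. Each period agent $i$ privately observes a signal in a finite set $Y_i$, and $Y=\prod_iY_i$. The agents believe that signal profiles are i.i.d. with law $p_\theta\in\Delta(Y)$, where $\theta$ lies in a compact set $\Theta\subset\mathbb R^d$. Throughout, $p_\theta$ is continuous in $\theta$ and $p_\theta(y)>0$ for all $\theta$ and $y$. Agent $i$ has a prior $\mu^i$ with support $\Theta$. The model and the priors are common knowledge. We assume nothing about the process that actually generates the signals.

Let $p^i_\theta$ be the marginal on $Y_i$, and let $K^{ij}_\theta(y_i,y_j)=p_\theta(y_j\mid y_i)$. Distributions are row vectors, so $p^i_\theta K^{ij}_\theta=p^j_\theta$. We write $\|\cdot\|$ for total variation distance and $H(f,p)=\sum_yf(y)\log(f(y)/p(y))$ for the KL divergence. For $f\in\Delta(Y_i)$ and $\delta\ge0$, let

$$r_i(f)=\min_{\theta\in\Theta}\sqrt{H(f,p^i_\theta)},\qquad M_i^\delta(f)=\{\theta\in\Theta:H(f,p^i_\theta)\le r_i(f)^2+\delta\},$$

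and $M_i=M_i^0$. Thus $r_i(f)$ measures how poorly the model fits $f$.

Agent $i$'s *type* at date $t$ is the empirical distribution $f$ of her first $t$ signals. Her posterior is proportional to $\exp(-tH(f,p^i_\theta))\,d\mu^i(\theta)$. Her joint belief about $\theta$ and the others' types $(f_j)_{j\ne i}$ depends only on $t$ and $f$, and is denoted $P^t_{i,f}$.

**Definition 1.** The model is *identified* if there is $L$ such that $|\theta-\theta'|\le L\|p^i_\theta-p^i_{\theta'}\|$ for all $i,\theta,\theta'$. It is *regular* if in addition $\Theta$ is convex with nonempty interior, $p_\theta$ has a $C^2$ extension to a neighborhood of $\Theta$, and each prior has a continuous, strictly positive density on $\Theta$.

## 3. The concentration of higher-order beliefs

We start from the following special case of Theorem 1 of Fudenberg, Lanzani, and Strack (2023). Their positivity condition on the prior holds here because its support is compact.

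**Theorem A.** *For every $\varepsilon\in(0,1)$ there is $A$ such that $P^t_{i,f}[\theta\notin M^\varepsilon_i(f)]\le Ae^{-\varepsilon t/2}$ for all $i$, $t$, and types $f$.*

An agent of type $f$ who is sure of $\theta$ expects agent $j$'s type to be $fK^{ij}_\theta$. This leads to the next definition.

**Definition 2.** An *orbit* from $f\in\Delta(Y_i)$ is a sequence $(i_k,f^k,\theta^k)_{k\ge1}$ with $i_1=i$, $f^1=f$, $i_{k+1}\ne i_k$, and

$$\theta^k\in M_{i_k}(f^k),\qquad f^{k+1}=f^kK^{i_ki_{k+1}}_{\theta^k}.$$

We say that $f$ is *tie-free* if $M_{i_k}(f^k)$ is a singleton at every step of every orbit from $f$.

A tie-free $f$ has one orbit for each sequence of agents, and so a single orbit when $n=2$. Every $f$ is tie-free if maximum likelihood estimates are always unique.

**Theorem 1.**

*(i) For every $\varepsilon\in(0,1)$ there is $A$ such that for all $i$, $t$, and types $f$,*

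$$P^t_{i,f}\big[\theta\in M_i^\varepsilon(f)\text{ and }\|f_j-fK^{ij}_\theta\|\le\varepsilon\text{ for all }j\ne i\big]\ge1-Ae^{-\varepsilon^2t/2}.$$

*(ii) Suppose agent $i$'s types converge to a tie-free $f$. For every orbit from $f$, every $k$, and every $\varepsilon>0$, there is $c>0$ such that at all large dates $t$, agent $i_1$ believes that $i_2$ believes that … $i_k$ believes that $|\theta-\theta^k|\le\varepsilon$. Here "believes" means "assigns probability at least $1-e^{-ct}$."*

*(iii) If the model is identified, there are $\rho<1$ and $C$ such that on every orbit $\theta^k$ converges to a limit $\theta^\infty$, with*

$$r_{i_k}(f^k)\le\rho^{k-1}r_i(f),\qquad|\theta^k-\theta^\infty|\le C\rho^kr_i(f).$$

If the data are i.i.d., $\theta^1$ is the parameter in Berk's theorem. In an identified model the orbit stays at $\theta^1$ when the model fits $f$ exactly, or when signals are thought to be independent across agents. Otherwise it can travel a long way.

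**Example 1.** Let $n=2$ and $\Theta=[0.05,0.95]$. Each period each agent sees $N+1$ trials, which she thinks are independent with success probability $\theta$. Her first $N$ trials are thought to be independent of the other agent's signal. The agents' last trials are thought to be copies of one draw with probability $\omega\in(0,1)$, and independent otherwise. This model is regular, and every $f$ is tie-free.

Suppose the observed success rate is $x\in\Theta$ on the first $N$ trials and $z\in\Theta$ on the last. Then $\theta^1=(Nx+z)/(N+1)$, and the other agent is expected to see the rates $x'=\theta^1$ and $z'=\omega z+(1-\omega)\theta^1$. This step preserves $N(1-\omega)x+z$ and shrinks $z-x$ by a fixed factor, so

$$\theta^\infty=\frac{N(1-\omega)x+z}{N(1-\omega)+1}.$$

With $N=9$, $\omega=0.99$, $x=0.8$, and $z=0.3$, we get $\theta^1=0.75$ and $\theta^\infty\approx0.34$. If $N\to\infty$ and $N(1-\omega)\to0$, then $\theta^k\to x$ for each fixed $k$, while $\theta^\infty\to z$. A biased source that barely affects low-order beliefs can thus determine the limit. ◊

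### 3.1 *Implications of Theorem 1*

Following Monderer and Samet (1989), a set $E\subseteq\Theta$ is *common $q$-belief* at date $t$ if there are sets of types $F_i$, containing the actual types, such that every type in $F_i$ assigns probability at least $q$ to $E$ and at least $q$ to $\prod_{j\ne i}F_j$. The next result extends common learning to misspecified models.

**Corollary 1.** *Suppose $\Theta$ is finite, the model is identified, and each agent's types converge to a tie-free distribution. Let $O$ be the set of all $\theta^k$ on orbits from these distributions. For every $q\in(0,1)$, at all large dates a set is common $q$-belief if and only if it contains $O$.*

With two agents, the limit $\theta^\infty$ has a statistical interpretation. Fix an interior $\theta$ in a regular model and take expectations under $p_\theta$. Let $S_i=\nabla\log p^i_\theta$ be the score, let $J_i=\mathbb E[S_iS_i^\top]$, and let

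$$W_i=\{w:Y_i\to\mathbb R^d:\ \mathbb Ew=0,\ \mathbb E[wS_i^\top]=\mathrm{Id}\}.$$

Writing $f\cdot w=\sum_yf(y)w(y)$, the maps $f\mapsto\theta+f\cdot w$ with $w\in W_i$ are the locally unbiased linear estimators.

**Proposition 1.** *Suppose $n=2$, the model is regular, and $\theta$ is interior. A unique pair $(w_1,w_2)\in W_1\times W_2$ minimizes $\mathbb E|w_1(y_1)-w_2(y_2)|^2$. On every orbit from $f\in\Delta(Y_i)$,*

$$\theta^1=\theta+f\cdot J_i^{-1}S_i+O(\|f-p^i_\theta\|^2),\qquad\theta^\infty=\theta+f\cdot w_i+O(\|f-p^i_\theta\|^2).$$

*The linear terms coincide for both agents if and only if, for both $i$, $\mathbb E[S_j\mid y_i]$ is a linear function of $S_i(y_i)$.*

First-order beliefs use the most accurate estimator, while the limit uses the estimators that disagree least. This resembles the extra weight on public information in Morris and Shin (2002). Under misspecification the effect persists however much data the agents collect.

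## 4. Rationalizable play on every path

At date $t$ the agents play a game once. Agent $i$ chooses $a_i\in\{0,\dots,m_i\}$ and receives $u_i(a,s(\theta))$. The state $s(\theta)$ is a nonzero linear function of $\theta$, and $u_i(a,\cdot)$ is continuous on $\mathbb R$. Write

$$\Delta_i(b',b;a_{-i},s)=u_i(b',a_{-i},s)-u_i(b,a_{-i},s).$$

We make three assumptions.

- **(G1)** For $b'>b$, $\Delta_i(b',b;a_{-i},s)$ is nondecreasing in $a_{-i}$ and strictly increasing in $s$.
- **(G2)** There are $s_-<s_+$ in the interior of $s(\Theta)$ such that, for each $i$, action $0$ is strictly dominant when $s\le s_-$ and action $m_i$ is strictly dominant when $s\ge s_+$.
- **(G3)** Either $n=2$, or there is a potential $v$ with $\Delta_i(b',b;a_{-i},s)=v(b',a_{-i},s)-v(b,a_{-i},s)$.

Symmetric binary-action games have a potential, so (G3) allows them with any number of players.

We use interim correlated rationalizability (Dekel, Fudenberg, and Morris (2007)). This is the largest assignment of action sets to types such that each action of type $f$ is a best reply to some conjecture about $(\theta,f_{-i},a_{-i})$ that has marginal $P^t_{i,f}$ and under which the others use actions in their sets.

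The *selection* $a^*(s)$ is a nondecreasing step function from states to action profiles. In a potential game, $a^*(s)$ is a maximizer of $v(\cdot,s)$. With two agents, consider the global game in which type $x\in\mathbb R$ has payoff $u_i(\cdot,x)$ and believes that her opponent's type is $x+\nu Z$, where $Z$ is standard normal. By Tarski's theorem it has a nondecreasing equilibrium, with cutoffs in $[s_-,s_+]$. Let $\nu\to0$ along a sequence on which the cutoffs converge, and let $a^*$ have the limiting cutoffs. Proposition 2 below implies that, away from its jumps, $a^*$ does not depend on these choices.

Given $\varepsilon,\delta\ge0$, define lower bounds as follows. Let

$$\underline s_i(f)=\min_{\theta\in M_i^\delta(f)}s(\theta)-\varepsilon,\qquad\underline a^0_i(f)=a_i^*(\underline s_i(f)).$$

Let $\underline a_i^{k+1}(f)$ be the least best reply, at state $\underline s_i(f)$, to the profile in which each $j\ne i$ plays

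$$\min_{\theta\in M_i^\delta(f)}\underline a_j^k(fK^{ij}_\theta).$$

Define the upper bounds $\overline a^k_i(f)$ symmetrically, using maxima, $+\varepsilon$, and greatest best replies. The bounds involve neither the priors nor the sample size.

**Definition 3.** A compact set $F\subseteq\Delta(Y_i)$ is *admissible* if $d=1$, or if the limits of all orbits from $F$ lie in a compact subset of the interior of $\Theta$.

In particular, when $d=1$ we can take $F=\Delta(Y_i)$.

**Theorem 2.** *Suppose the model is regular, (G1)–(G3) hold, and $F\subseteq\Delta(Y_i)$ is admissible. For every $\varepsilon>0$ there is $k_0$ such that the following hold for every $k\ge k_0$.*

*(i) For every $\delta>0$ there is $T$ such that, for all $t\ge T$ and all types $f\in F$, every rationalizable action lies between $\underline a_i^k(f)$ and $\overline a_i^k(f)$.*

*(ii) If types $f_t$ converge to $f\in F$, then at all large dates their rationalizable actions lie between $\underline a_i^k(f)$ and $\overline a_i^k(f)$ computed with $\delta=0$.*

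Without ties, the bounds are generically tight. Let $\alpha_i^k(f)$ denote $\underline a_i^k(f)$ with $\varepsilon=\delta=0$. With two agents, $s^k=s(\theta^k)$, and $\mathrm{BR}$ denoting the least best reply, this is

$$\alpha_i^k(f)=\mathrm{BR}_{i_1}\Big(s^1,\mathrm{BR}_{i_2}\big(s^2,\dots\mathrm{BR}_{i_k}(s^k,a^*_{i_{k+1}}(s^{k+1}))\dots\big)\Big).$$

**Corollary 2.** *Suppose the model is regular, $f\in\Delta(Y_i)$ is tie-free, and $\{f\}$ is admissible. Suppose the games with payoffs $u_j(a,s+c)$ satisfy (G1)–(G3) for all $c$ in an open interval. For all but at most $m_i$ values of $c$ in that interval, $\lim_k\alpha^k_i(f)$ exists, and it is the unique rationalizable action at all large dates along any sequence of types converging to $f$.*

**Example 2.** Suppose both agents in Example 1 have long-run success rates $x=0.8$ and $z=0.3$, with $N=9$ and $\omega=0.99$. Investing ($a_i=1$) pays $\theta-0.9+0.8a_j$, and not investing pays $0$. The selection is to invest when $\theta>1/2$. Both agents become sure that $\theta=0.75$, where joint investment is a risk dominant and Pareto dominant equilibrium.

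However, $\theta^\infty<1/2$, and the orbit stays in $[0.3,0.8]$, where the best reply is to match the opponent. With $\varepsilon=0.05$ and $\delta=0$, the upper bound is therefore $0$ for large $k$. Eventually, not investing is the only rationalizable action. ◊

### 4.1 *Proof sketch of Theorem 2*

Theorem 1 lets us carry bounds on actions backward along an orbit, and it shows that orbits approach distributions that the model fits exactly. What remains is to determine play near those distributions.

**Proposition 2.** *Suppose the model is regular, (G1)–(G3) hold, $\theta$ is interior, and $s'<s(\theta)<s''$. There are a neighborhood of $p^i_\theta$ and a date after which the rationalizable actions of every type in that neighborhood lie between $a^*_i(s')$ and $a^*_i(s'')$.*

The neighborhood does not shrink with $t$. It therefore includes types that are exponentially unlikely under every parameter, to which the usual Gaussian approximation does not apply.

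The proof supposes that some type in the neighborhood plays too low an action, and picks the low type that is closest to the upper dominance region after a penalty for poor fit. A low type must give substantial probability to some opponent being low, and she expects her opponents' data to fit better than her own. So the chosen type lies within $O(t^{-1/2})$ of the model.

Rescaling around this type gives a Gaussian game whose types consist of an estimate and a residual. With two agents, the estimators of Proposition 1 make the difference between the agents' estimates independent of their residuals, and the game behaves like a one-dimensional global game. In a potential game we instead add up the changes in the potential as agents switch actions one at a time. In both cases the low action cannot survive.

Several tools come from earlier work. The step profiles we use are close to the attainable profiles of Basteck, Daniëls, and Heinemann (2013). The two arguments for the limit game adapt the potential method of Frankel et al. (2003) and the rank-belief reasoning of Morris, Shin, and Yildiz (2016). The passage to the limit uses local asymptotic normality (van der Vaart (1998)) and lower limits in the sense of Barles and Perthame (1988).

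## 5. Conclusion

For a single Bayesian with a large sample, the best-fitting parameters summarize the data. When agents interact, what the model fails to fit also matters, because it shapes what they believe about each other. In the games studied here, equilibrium selection takes place at the limit of the orbit, a state that no agent need consider likely.

We have not treated games with three or more players and no potential, or orbits that converge to the boundary of a multidimensional parameter set. At ties our bounds hold but need not coincide. It would also be useful to allow agents to observe each other's past actions.

## Appendix

Constants denoted $C$ may change from line to line and never depend on the date or the type. Let $c_0\in(0,1)$ be a lower bound on all $p_\theta(y)$, and let $\rho=\sqrt{1-c_0}$. All entries of $p^i_\theta$, $K^{ij}_\theta$, and $fK^{ij}_\theta$ are at least $c_0$. We use Pinsker's inequality $2\|f-p\|^2\le H(f,p)$, and the bound $H(f,p)\le\sum(f-p)^2/p\le C\|f-p\|^2$ when $p\ge c_0$.

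### A.1 *Properties of the KL divergence*

**Lemma 1.** *For all $f\in\Delta(Y_i)$, $\theta\in\Theta$, and $j\ne i$,*

$$H(fK^{ij}_\theta,p^j_\theta)\le\rho^2H(f,p^i_\theta).\tag{1}$$

*If the model is identified and $\hat\theta\in M_i(f)$, then*

$$|\theta-\hat\theta|\le\sqrt2L\sqrt{H(f,p^i_\theta)}.\tag{2}$$

*If all entries of $g,p\in\Delta(Y_i)$ are at least $c_0$, then*

$$\sqrt{H(f,p)}\le\sqrt{H(f,g)}+C\|g-p\|,\qquad\sqrt{H(f,p)}\le\sqrt{H(g,p)}+C\|f-g\|.\tag{3}$$

*Proof.* Write each row of $K^{ij}_\theta$ as $c_0p^j_\theta$ plus $1-c_0$ times the corresponding row of a stochastic matrix $K'$. Then $p^i_\theta K'=p^j_\theta$. By convexity and the data processing inequality,

$$H(fK^{ij}_\theta,p^j_\theta)\le(1-c_0)H(fK',p^i_\theta K')\le(1-c_0)H(f,p^i_\theta).$$

For (2), both $p^i_\theta$ and $p^i_{\hat\theta}$ are within $\sqrt{H(f,p^i_\theta)/2}$ of $f$. For (3), use

$$H(f,p)=H(f,g)+H(g,p)+\sum(f-g)\log(g/p).$$

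The last term is at most $C\|f-g\|\|g-p\|$. Since $H(f,g)$ and $H(g,p)$ are within constant factors of $\|f-g\|^2$ and $\|g-p\|^2$, completing the square gives both inequalities. □

### A.2 *Proof of Theorem 1*

(i) Given $\theta$ and agent $i$'s signals, agent $j$'s signals are independent across periods, and $f_j$ has mean $fK^{ij}_\theta$. Hoeffding's inequality, applied to each subset of $Y_j$, gives

$$P^t_{i,f}\big[\|f_j-fK^{ij}_\theta\|>\varepsilon\big]\le2^{|Y_j|}e^{-2\varepsilon^2t}.\tag{4}$$

Combine this with Theorem A.

(ii) If $M_{i_m}(f^m)=\{\theta^m\}$, continuity and compactness imply that $M^\delta_{i_m}(g)$ lies in any given neighborhood of $\theta^m$ when $\delta$ is small and $g$ is near $f^m$. Working backward from $m=k$, we can therefore choose neighborhoods $V_m$ of $f^m$ and $\delta>0$ with two properties. First, for $g\in V_k$, the set $M^\delta_{i_k}(g)$ is within $\varepsilon$ of $\theta^k$. Second, for $m<k$, $g\in V_m$, and $\theta\in M^\delta_{i_m}(g)$, the $\delta$-ball around $gK_\theta^{i_mi_{m+1}}$ lies in $V_{m+1}$. Now apply (i) at each step, with any $c<\delta^2/2$.

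(iii) By (1),

$$r_{i_{k+1}}(f^{k+1})\le\sqrt{H(f^{k+1},p^{i_{k+1}}_{\theta^k})}\le\rho\,r_{i_k}(f^k).$$

Then (2) gives $|\theta^{k+1}-\theta^k|\le\sqrt2L\rho^kr_i(f)$, and we sum over $k$. □

### A.3 *Proof of Corollary 1*

Suppose $E$ is common $q$-belief at a large date, with sets $F_i$. Fix $\theta^k\in O$ and take the neighborhoods $V_m$ from A.2, with $\varepsilon$ smaller than the distance between any two parameters. A type in $F_{i_m}\cap V_m$ gives probability at least $q$ to $F_{i_{m+1}}$ and more than $1-q$ to $V_{m+1}$, so these sets intersect. By induction some type in $F_{i_k}$ gives probability more than $1-q$ to $\theta^k$, so $\theta^k\in E$. As $O$ is finite, $O\subseteq E$ at all large dates.

Conversely, choose $\eta>0$ so that $H(g,p^i_\theta)\le\eta$ implies $M_i^\eta(g)=\{\theta\}$. Let $N_i=\bigcup_{\theta\in O}\{g:H(g,p^i_\theta)\le\eta\}$. By (1) and Theorem 1(i), the probability that a type in $N_i$ assigns to $O\times\prod_{j\ne i}N_j$ tends to one uniformly. By Theorem 1(iii), there is $k$ such that $f^k$ is interior to $N_{i_k}$ on each of the relevant orbits. These orbits have finitely many initial segments of length $k$. Add to the sets $N_i$ neighborhoods of the earlier $f^m$, chosen backward as in A.2. The resulting sets make $O$ common $q$-belief at all large dates. □

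### A.4 *Proof of Proposition 1*

As $p_\theta$ has full support, $w_1(y_1)=w_2(y_2)$ almost surely only if both functions are constant. The objective is thus a positive definite quadratic form on mean-zero pairs, and it has a unique minimizer on the affine set $W_1\times W_2$. The first-order condition says that $w_j-w_i$ is orthogonal to every mean-zero function of $y_i$ that is orthogonal to $S_i$. Equivalently, for some matrices $B_i$,

$$\mathbb E[w_j\mid y_i]-w_i(y_i)=B_iS_i(y_i),\qquad i=1,2.\tag{5}$$

The pair $(J_1^{-1}S_1,J_2^{-1}S_2)$ satisfies (5) exactly under the stated condition on the scores.

Let $\eta=\|f-p^i_\theta\|$, which we may assume is small, and let $e^k=f^k-p^{i_k}_{\theta^k}$. By (2) and Theorem 1(iii), $\theta^k-\theta=O(\eta)$, while $e^k$ and $\theta^{k+1}-\theta^k$ are $O(\rho^k\eta)$. Each $\theta^k$ is interior, so $e^k\cdot\nabla\log p^{i_k}_{\theta^k}=0$. Hence

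$$e^k\cdot S_{i_k}=O(\rho^k\eta^2).\tag{6}$$

For $w\in W_j$ and $\theta',\theta''$ within $O(\eta)$ of $\theta$, Taylor's theorem gives

$$(p^j_{\theta'}-p^j_{\theta''})\cdot w=\theta'-\theta''+O(\eta|\theta'-\theta''|).\tag{7}$$

In particular, $\theta+f\cdot w=\theta^1+e^1\cdot w+O(\eta^2)$ for each $w\in W_i$. Taking $w=J_i^{-1}S_i$ and using (6) gives the expansion of $\theta^1$.

Let $V^k=\theta^k+e^k\cdot w_{i_k}$. Then $V^1=\theta+f\cdot w_i+O(\eta^2)$ and $V^k\to\theta^\infty$. With $j=i_{k+1}$ we have $e^{k+1}=p^j_{\theta^k}-p^j_{\theta^{k+1}}+e^kK^{i_kj}_{\theta^k}$. By (7), (5), and (6),

$$V^{k+1}-V^k=e^k\cdot(K^{i_kj}_\theta w_j-w_{i_k})+O(\rho^k\eta^2)=O(\rho^k\eta^2).$$

Summing over $k$ gives the expansion of $\theta^\infty$. □

### A.5 *Beliefs in regular models*

From now on the model is regular, and $\hat\theta_i(f)$ is a fixed selection from $M_i(f)$. The first lemma sharpens Theorem 1(i) so that it is informative at every distance from the model.

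**Lemma 2.** *For every $\lambda>1$ and $\pi>0$ there is $C$ such that, at every date $t$, every type $f$ of every agent $i$ assigns probability at least $1-\pi$ to the event*

$$\sqrt{H(f,p^i_\theta)}\le\lambda r_i(f)+\frac C{\sqrt t},\qquad\sqrt{H(f_j,p^j_\theta)}\le\lambda\rho\,r_i(f)+\frac C{\sqrt t}\quad\text{for all }j\ne i.$$

*Proof.* Write $H_\theta=H(f,p^i_\theta)$, $\hat\theta=\hat\theta_i(f)$, and $R=\sqrt t\,r_i(f)$. Since $\Theta$ is a convex body, the parameters within $t^{-1/2}$ of $\hat\theta$ have prior probability at least $t^{-d/2}/C$. By (3), they satisfy $\sqrt{tH_\theta}\le R+C_1$ for a constant $C_1$. The denominator in Bayes' rule is thus at least $t^{-d/2}e^{-(R+C_1)^2}/C$.

Let $C_2\ge C_1$. Where $\sqrt{tH_\theta}>\lambda(R+C_2)$, inequality (2) gives

$$e^{-tH_\theta}\le e^{-(R+C_2)^2}\exp\Big(-(1-\lambda^{-2})\frac{t|\theta-\hat\theta|^2}{2L^2}\Big).$$

Integrating, the posterior probability of this set is at most

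$$Ce^{(R+C_1)^2-(R+C_2)^2}\le Ce^{C_1^2-C_2^2},$$

which is below $\pi/2$ for large $C_2$. Next, (3) and (1) give $\sqrt{H(f_j,p^j_\theta)}\le\rho\sqrt{H_\theta}+C\|f_j-fK^{ij}_\theta\|$. Apply (4) with $\varepsilon$ a large multiple of $t^{-1/2}$. □

We now describe beliefs at distance $O(t^{-1/2})$ from the model. Fix an interior $\bar\theta$. Let $X_i=\{x\in\mathbb R^{Y_i}:\sum_yx(y)=0\}$, with the Euclidean norm $|x|^2=\sum_yx(y)^2/p^i_{\bar\theta}(y)$. Let $D_i:\mathbb R^d\to X_i$ be the derivative of $p^i_\theta$ at $\bar\theta$, which is injective by identification. Each $x\in X_i$ has an orthogonal decomposition

$$x=D_ih_i(x)+z_i(x),$$

where $h_i(x)\in\mathbb R^d$ is the estimate and $z_i(x)$, orthogonal to the range of $D_i$, is the residual.

Let $\xi=(\xi_1,\dots,\xi_n)$ be centered Gaussian, with the covariance that the indicator vectors $(\mathbf 1_{y_1},\dots,\mathbf 1_{y_n})$ have under $p_{\bar\theta}$. Each $\xi_i$ is standard Gaussian on $X_i$. By full support, $\xi$ is nondegenerate on $\prod_iX_i$. For $x\in X_i$, let $Q_{i,x}$ be the law of

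$$(D_jh+\xi_j)_{j\ne i},\qquad h=h_i(x)-h_i(\xi_i),$$

conditional on $z_i(\xi_i)=z_i(x)$. Under this conditioning, $x=D_ih+\xi_i$.

Because $\mathbf 1_{y_j}-\mathbf 1_{y_i}K^{ij}_{\bar\theta}$ is uncorrelated with $\mathbf 1_{y_i}$, we can write

$$\xi_j=\xi_iK^{ij}_{\bar\theta}+\zeta_j.\tag{8}$$

Here $\zeta$ is independent of $\xi_i$, and its covariance is the expected conditional covariance of $(\mathbf 1_{y_j})_{j\ne i}$ given $y_i$. The laws $Q_{i,x}$ have three properties.

- **(Q1)** They are nondegenerate Gaussian, with mean linear in $x$ and covariance independent of $x$.
- **(Q2)** $Q_{i,x+D_ih}$ is the translate of $Q_{i,x}$ by $(D_jh)_{j\ne i}$.
- **(Q3)** For every $\pi>0$ and all large $R$, if $|z_i(x)|\le R$ then $Q_{i,x}[|z_j(x_j)|\le R]\ge1-\pi$.

The first two follow from the definition. For the third, expanding (1) to second order gives $|zK^{ij}_{\bar\theta}|\le\rho|z|$. So by (8), $|z_j(x_j)|\le|\xi_j|$ is at most $\rho|z_i(x)|$ plus a random variable whose law does not depend on $x$.

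Given $\theta_t\to\bar\theta$, call $\sqrt t(f-p^i_{\theta_t})$ the *local coordinate* of type $f$ at date $t$.

**Lemma 3.** *Suppose that, along a sequence of dates, the local coordinates of agent $i$'s types $f_t$ converge to $x$. Then*

$$\sqrt t(\hat\theta_i(f_t)-\theta_t)\to h_i(x),\qquad\sqrt t\,r_i(f_t)\to|z_i(x)|/\sqrt2.$$

*Under $P^t_{i,f_t}$, $\theta$ converges to $\bar\theta$ in probability, and the others' local coordinates converge in law to $Q_{i,x}$.*

*Proof.* By Taylor's theorem, $\psi_t(h)=tH(f_t,p^i_{\theta_t+h/\sqrt t})$ converges to $|x-D_ih|^2/2$, locally uniformly in $h$. Let $\hat h_t=\sqrt t(\hat\theta_i(f_t)-\theta_t)$. By (2), $\psi_t(h)\ge|h-\hat h_t|^2/(2L^2)$. Taking $h=0$ shows that $\hat h_t$ is bounded, and the two displayed limits follow.

The same inequality justifies dominated convergence, so the posterior of $h=\sqrt t(\theta-\theta_t)$ converges in total variation to the law with density proportional to $\exp(-|x-D_ih|^2/2)$. Under that law, $x-D_ih$ is distributed as $\xi_i$ conditional on $z_i(\xi_i)=z_i(x)$.

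For fixed $h$ and $\theta=\theta_t+h/\sqrt t$, agent $j$'s local coordinate is

$$\sqrt t(p^j_\theta-p^j_{\theta_t})+\sqrt t(f_t-p^i_\theta)K^{ij}_\theta+\sqrt t(f_j-f_tK^{ij}_\theta).$$

The first two terms converge to $D_jh+(x-D_ih)K^{ij}_{\bar\theta}$. The third is a normalized sum of independent, bounded, centered vectors. By the Lindeberg theorem these terms converge jointly in law to $\zeta$. Integrating over $h$ and using (8) gives $Q_{i,x}$. □

### A.6 *The limit game*

We say that a profile $a$ *spreads at $s$* if the following holds, according to the case used to define $a^*$.

- In a potential game, $v(a,s)>v(a',s)$ for all $a'\le a$ with $a'\ne a$.
- With two agents, there are nondecreasing right-continuous functions $\tau_i:\mathbb R\to\{0,\dots,a_i\}$, equal to $0$ near $-\infty$ and to $a_i$ near $+\infty$, such that at every jump point $y$ of $\tau_i$,

$$\mathbb E\,\Delta_i\big(\tau_i(y),b;\tau_j(y+Z),s\big)>0\quad\text{for all }b<\tau_i(y).\tag{9}$$

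By (G1), a profile that spreads at $s$ spreads at all higher states. It also satisfies

$$\Delta_i(a_i,b;a_{-i},s)>0\quad\text{for all }i\text{ and }b<a_i.\tag{10}$$

With two agents, (10) follows from (9) at the last jump of $\tau_i$.

**Lemma 4.** *The selection $a^*$ is nondecreasing, and $a^*(s)$ spreads at every continuity point $s$ of $a^*$.*

*Proof.* Consider first a potential game. By (G1), $v$ is supermodular, and the gain in $v$ from raising the profile is strictly increasing in the state. Let $a$ and $a'$ be maximizers at $s<s'$. If $a\not\le a'$, then

$$0\le v(a,s)-v(a\wedge a',s)\le v(a\vee a',s)-v(a',s)<v(a\vee a',s')-v(a',s')\le0,$$

a contradiction. So $a^*$ is nondecreasing, and it is the unique maximizer wherever it is locally constant.

With two agents, $a^*$ is nondecreasing by construction. Let $\sigma$ be the equilibrium for noise $\nu$, which we may take to be right-continuous because best replies have a closed graph. There is $\eta>0$ such that, for small $\nu$ in the chosen sequence, no cutoff is within $\eta$ of $s$ and $\sigma(s)=a^*(s)$. Let $\tau_i(y)=\min\{\sigma_i(\nu y),a_i^*(s)\}$.

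At a jump point $y$ of $\tau_i$ we have $\nu y\le s-\eta$, and $\tau_i(y)$ is a best reply at state $\nu y$ to $\sigma_j(\nu y+\nu Z)$. Raising the state to $s$ increases its advantage over each lower action by at least a positive constant that does not depend on $\nu$. Moreover, $\sigma_j(\nu y+\nu Z)=\tau_j(y+Z)$ unless $\nu Z>\eta$. Thus (9) holds for small $\nu$. □

**Lemma 5.** *Suppose $a$ spreads at $s$. Let $\ell\in\mathbb R^d\setminus\{0\}$ and $\Lambda\ge0$, and let $\beta_i:X_i\to\{0,\dots,a_i\}$ be lower semicontinuous functions such that:*

- **(L1)** *$\beta_i(x)=a_i$ whenever $\ell\cdot h_i(x)>\Lambda|z_i(x)|$.*
- **(L2)** *$\int\Delta_i(b,\beta_i(x);\beta_{-i}(x_{-i}),s)\,dQ_{i,x}\le0$ whenever $\beta_i(x)<b\le a_i$.*

*Then $\beta_i(x)=a_i$ for all $i$ and $x$.*

*Proof for two agents.* Choose linear functionals $w_i$ on $X_i$ to minimize the variance of $w_1(\xi_1)-w_2(\xi_2)$, subject to $w_i(D_ih)=\ell\cdot h$ for all $h$. Since $\xi$ is nondegenerate, the minimum is attained and positive. Rescaling $\ell$ and $\Lambda$ together, we may assume that it equals one.

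Adding a linear function of $z_i$ to $w_i$ preserves the constraint. Hence $w_1(\xi_1)-w_2(\xi_2)$ is uncorrelated with each $z_i(\xi_i)$, and so independent of it. It follows that for both agents and every $x$,

$$w_j(x_j)-w_i(x)=w_j(\xi_j)-w_i(\xi_i)\quad\text{is standard normal under }Q_{i,x}.\tag{11}$$

The inequalities (9) are strict and finite in number. So there are $\eta,\pi>0$ such that they still hold when $Z$ is replaced by $Z-\eta$ and the opponent's action is changed arbitrarily on an event of probability at most $\pi$. Fix any $R$ large enough for (Q3), and consider the statement

$$\mathcal S(c):\qquad\beta_i(x)\ge\tau_i(w_i(x)-c)\quad\text{for both }i\text{ and all }x\text{ with }|z_i(x)|\le R.$$

On these sets $w_i(x)-\ell\cdot h_i(x)=w_i(z_i(x))$ is bounded, so (L1) gives $\mathcal S(c)$ for large $c$.

We claim that $\mathcal S(c)$ implies $\mathcal S(c-\eta)$. Otherwise some $x$ with $|z_i(x)|\le R$ has $\beta_i(x)<b$, where $b=\tau_i(w_i(x)-c+\eta)$. Let $y\le w_i(x)-c+\eta$ be the point at which $\tau_i$ jumps to $b$. By (Q3), (11), and $\mathcal S(c)$, the opponent plays at least $\tau_j(y-\eta+Z)$ outside an event of probability at most $\pi$. Then $b$ is strictly better than $\beta_i(x)$, contradicting (L2).

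So $\mathcal S(c)$ holds for arbitrarily negative $c$, and $\beta_i(x)=a_i$ whenever $|z_i(x)|\le R$. As $R$ can be arbitrarily large, the result follows.

*Proof for potential games.* Let

$$\tilde\beta_i(x)=\min\{\beta_i(x+D_ih):\ell\cdot h\ge0\}.$$

This function is Borel, since its sublevel sets are $\sigma$-compact. It satisfies (L1). It also satisfies (L2): apply (L2) for $\beta$ at a point $x+D_ih$ that attains the minimum, and use (Q2), (G1), and $\beta_j(x_j+D_jh)\ge\tilde\beta_j(x_j)$. Finally, $\tilde\beta_i(x)$ depends only on $\ell\cdot h_i(x)$ and $z_i(x)$, and is nondecreasing in the former.

Fix $e$ with $\ell\cdot e=1$. Draw $\xi$ from its unconditional law, and consider the path of profiles

$$B(y)=\big(\tilde\beta_i(\xi_i+yD_ie)\big)_i,\qquad y\in\mathbb R.$$

It increases in finitely many jumps from a profile $B(-\infty)$ to $a$. Agent $i$ jumps at the points $y=c-\ell\cdot h_i(\xi_i)$, where $c$ is a jump point of $c\mapsto\tilde\beta_i(z_i(\xi_i)+cD_ie)$. Conditional on $z_i(\xi_i)$ and $\xi_{-i}$, the variable $\ell\cdot h_i(\xi_i)$ has a density. So almost surely no two agents jump together.

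Condition on $z_i(\xi_i)=z$, and consider a jump of agent $i$ from $b$ to $b'$ at the point $c$. When it occurs, agent $j$ plays

$$\tilde\beta_j(\xi_j+yD_je)=\tilde\beta_j(\xi_j+D_jh),\qquad h=ce-h_i(\xi_i),$$

because $\ell\cdot h=y$. The others' actions thus have the law of $\tilde\beta_{-i}$ under $Q_{i,z+cD_ie}$. The types $z+c'D_ie$ with $c'$ slightly below $c$ play $b$, and by (Q1) their beliefs converge in total variation as $c'\uparrow c$. By (L2), the expected change in $v(B(y),s)$ at this jump is at most zero.

Summing over jumps and agents gives $\mathbb E[v(a,s)-v(B(-\infty),s)]\le0$. Since $a$ spreads, $B(-\infty)=a$ almost surely. Then $B(0)=a$ almost surely, so each $\beta_j$ equals $a_j$ almost everywhere. By (Q1), (10), and (L2), it equals $a_j$ everywhere. □

### A.7 *Proof of Proposition 2*

Reversing the order of actions and the sign of the state exchanges upper and lower bounds, so here and in A.8 we prove only the lower bounds.

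Let $b^t_i(f)$ be the least rationalizable action of type $f$ at date $t$. It is a best reply to a conjecture under which each $j$ plays at least $b^t_j(f_j)$. By (G1),

$$\int\Delta_i\big(b,b^t_i(f);b^t_{-i}(f_{-i}),s(\theta)\big)\,dP^t_{i,f}\le0\quad\text{for all }b>b_i^t(f).\tag{12}$$

Denote the parameter in the proposition by $\theta^0$. Choose a continuity point $s_0\in(s',s(\theta^0))$ of $a^*$, and let $a=a^*(s_0)$. By Lemma 4, $a$ spreads at every $s\ge s_0$. Call a type $f$ of agent $j$ *low* at date $t$ if $b^t_j(f)<a_j$. If the lower bound fails, then along an infinite set of dates there are low types converging to $p^i_{\theta^0}$. We restrict attention to those dates and derive a contradiction.

The set $U=\{\theta\in\operatorname{int}\Theta:s(\theta)>s_0\}$ is open and convex. By (G2) it contains a point $\theta^\dagger$ with $s(\theta^\dagger)>s_+$. Choose a closed ellipsoid $E\subset U$ with $\theta^0$ and $\theta^\dagger$ in its interior, and let

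$$\gamma(\theta)=\inf\{c>0:\theta-\theta^\dagger\in c(E-\theta^\dagger)\}.$$

Then $E=\{\gamma\le1\}$ and $\gamma(\theta^0)<1$. The function $\gamma$ is Lipschitz, with constant $L_\gamma$. Away from $\theta^\dagger$ it is $C^1$ with nonzero gradient.

Fix $\lambda>1$ with $\lambda\rho<1$, and choose $\Lambda$ so large that

$$\Lambda(1-\lambda\rho)\ge2\sqrt2\,L\lambda L_\gamma+1,\qquad\sqrt2L\lambda/\Lambda<\operatorname{dist}(E,\{s\le s_0\}).\tag{13}$$

Define

$$G_j(f)=\gamma(\hat\theta_j(f))+\Lambda r_j(f).$$

At each date let $g_t$, a type of agent $j_t$, minimize $G$ over the low types of all agents. Write $\theta_t=\hat\theta_{j_t}(g_t)$ and $r_t=r_{j_t}(g_t)$. Along the low types converging to $p^i_{\theta^0}$, $G_i$ tends to $\gamma(\theta^0)<1$. So for large $t$ we have $\theta_t\in E$ and $r_t\le1/\Lambda$.

**Claim 1.** *$\sqrt t\,r_t$ is bounded.*

*Proof.* By (10), (12), and boundedness of payoffs on $s(\Theta)$, there is $\pi>0$ with the following property: a type is not low if she assigns probability at least $1-\pi$ to the event that $s(\theta)\ge s_0$ and no opponent is low.

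Apply Lemma 2 to $g_t$ with this $\pi$. On the event in that lemma, $r_j(f_j)\le\lambda\rho r_t+C/\sqrt t$. By (2), both $|\theta-\theta_t|$ and $|\theta-\hat\theta_j(f_j)|$ are at most $\sqrt2L(\lambda r_t+C/\sqrt t)$. For large $t$, (13) then implies that on this event $s(\theta)>s_0$ and

$$G_j(f_j)\le G_{j_t}(g_t)-r_t+C/\sqrt t\quad\text{for all }j\ne j_t.$$

Since $g_t$ is low, the event contains an outcome with a low opponent. The minimality of $g_t$ gives $r_t\le C/\sqrt t$. □

By Claim 1 and Pinsker's inequality, we can pass to a subsequence along which $j_t$ is constant, $\theta_t\to\bar\theta\in E$, and the local coordinates of $g_t$ converge. We have $\bar\theta\ne\theta^\dagger$, because by Theorem A and (G2), types converging to $p^j_{\theta^\dagger}$ eventually have only the action $m_j$. So $\ell=-\nabla\gamma(\bar\theta)$ is well defined and nonzero.

For each agent $j$ and $x\in X_j$, let $\beta_j(x)$ be the least value of $\min\{a_j,\liminf b^t_j(f_t)\}$, over all further subsequences of dates and all types $f_t$ whose local coordinates converge to $x$. Such types exist because local coordinates lie on a grid of mesh $O(t^{-1/2})$. A diagonal argument shows that $\beta_j$ is lower semicontinuous.

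**Claim 2.** *The functions $\beta_j$ satisfy (L1) and (L2) with $s=s(\bar\theta)$.*

*Proof.* Suppose $\beta_j(x)<a_j$. Choose types $f_t$ with local coordinates converging to $x$ and $b^t_j(f_t)=\beta_j(x)$. They are low, so $G_j(f_t)\ge G_{j_t}(g_t)\ge\gamma(\theta_t)$. Subtract $\gamma(\theta_t)$, multiply by $\sqrt t$, and use Lemma 3 to get

$$-\ell\cdot h_j(x)+\Lambda|z_j(x)|/\sqrt2\ge0.$$

This proves (L1).

By Lemma 3 and Skorokhod's representation theorem, we may realize the beliefs of these types so that $\theta\to\bar\theta$ and the opponents' local coordinates converge almost surely, to a vector $x_{-j}$ with law $Q_{j,x}$. By the definition of $\beta$, almost surely $b^t_{-j}(f_{-j})\ge\beta_{-j}(x_{-j})$ for all large $t$. Now (G1), Fatou's lemma, and (12) give (L2). □

Since $s(\bar\theta)>s_0$, Lemma 5 shows that $\beta_j\equiv a_j$ for every $j$. But the types $g_t$ are low and their local coordinates converge, a contradiction. □

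### A.8 *Proof of Theorem 2*

For $f\in\Delta(Y_j)$, let $\underline b_j(f)$ be the lower limit of $b^t_j(f')$ as $t\to\infty$ and types $f'\to f$. This function is lower semicontinuous. Until the last step we take $\delta=0$.

Let $\Theta_0$ be the compact set in Definition 3, with $\Theta_0=\Theta$ if $d=1$. Then

$$\underline b_j(p^j_\theta)\ge a^*_j(s(\theta)-\varepsilon/2)\quad\text{for all }j\text{ and }\theta\in\Theta_0.\tag{14}$$

For interior $\theta$ this is Proposition 2. If $d=1$ and $\theta$ is an endpoint, then either $s(\theta)<s_-$ and the right side is $0$, or $s(\theta)>s_+$ and the left side is $m_j$.

**Claim 3.** *There is $k_0$ such that $\underline b_{i_k}(f^k)\ge\underline a^0_{i_k}(f^k)$ for all $k>k_0$ and all orbits from $F$.*

*Proof.* Otherwise the inequality fails on a sequence of orbits, at steps $k\to\infty$. We may continue each orbit from step $k$ with a $\theta^k$ that minimizes $s$ on $M_{i_k}(f^k)$. Pass to a subsequence on which $i_k=j$ and the orbits' limits converge to some $\theta\in\Theta_0$. By Theorem 1(iii), $\theta^k\to\theta$ and $f^k\to p^j_\theta$. By lower semicontinuity and (14), eventually

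$$\underline b_j(f^k)\ge a^*_j(s(\theta)-\varepsilon/2)\ge a^*_j(s(\theta^k)-\varepsilon)=\underline a_j^0(f^k),$$

a contradiction. □

**Claim 4.** *Fix any agent $i$, $f\in\Delta(Y_i)$, and profile $a_{-i}$. If $\underline b_j(fK^{ij}_\theta)\ge a_j$ for all $j\ne i$ and $\theta\in M_i(f)$, then $\underline b_i(f)$ is at least the least best reply to $a_{-i}$ at state $\underline s_i(f)$.*

*Proof.* By compactness, $b^t_j\ge a_j$ at all large dates on a fixed neighborhood of $\{fK^{ij}_\theta:\theta\in M_i(f)\}$. By Theorem 1(i), types converging to $f$ assign probability tending to one to the event that $s(\theta)\ge\underline s_i(f)$ and $b^t_j(f_j)\ge a_j$ for all $j\ne i$. On this event, (G1) implies that the stated best reply beats every lower action by a fixed positive amount. The claim follows from (12). □

Let $k\ge k_0$. Start from Claim 3 at step $k+1$ and apply Claim 4 backward $k$ times. This gives $\underline b_i(f)\ge\underline a^k_i(f)$ for all $f\in F$, which is part (ii).

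For part (i), write $\underline a^{k,\delta}_i$ to show the dependence on $\delta$. If $f_m\to f$ and $\delta>0$, then $M_i(f)\subseteq M^\delta_i(f_m)$ for large $m$, and $f_mK^{ij}_\theta\to fK^{ij}_\theta$ for each $\theta$. Least best replies are monotone, so induction on $k$ gives

$$\underline a^{k,\delta}_i(f_m)\le\underline a_i^{k,0}(f)\quad\text{for all large }m.$$

If (i) failed, there would be dates $t_m\to\infty$ and types $f_m\to f\in F$ with $b^{t_m}_i(f_m)<\underline a_i^{k,\delta}(f_m)$. Then $\underline b_i(f)<\underline a^{k,0}_i(f)$, contradicting (ii). □

### A.9 *Proof of Corollary 2*

The game with shift $c$ has selection $a^*(\cdot+c)$. Write $\alpha^k(c)$ for $\alpha^k_i(f)$ in that game; it is nondecreasing in $c$. Since $f$ is tie-free, the lower bound in Theorem 2(ii) equals $\alpha^k(c-\varepsilon)$. By (G1), the greatest best reply at a given state is at most the least best reply at a strictly higher state to a weakly higher profile. By induction, the upper bound is therefore at most $\alpha^k(c+2\varepsilon)$.

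Let $\underline b(c)\le\overline b(c)$ be the lower and upper limits of the rationalizable actions as $t\to\infty$ and types tend to $f$. For each $c$ in the interval and each $\varepsilon>0$, Theorem 2 gives

$$\alpha^k(c-\varepsilon)\le\underline b(c)\le\overline b(c)\le\alpha^k(c+2\varepsilon)\quad\text{for all large }k.\tag{15}$$

The nondecreasing function $\alpha(c)=\liminf_k\alpha^k(c)$ has at most $m_i$ jumps. At any other $c$ it is locally constant, so (15) with small $\varepsilon$ gives $\underline b(c)=\overline b(c)=\alpha(c)$. Applying (15) at $c+\varepsilon$ gives $\limsup_k\alpha^k(c)\le\alpha(c+3\varepsilon)=\alpha(c)$, so $\alpha^k(c)$ converges. □
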